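# An Elementary Proof of a Corrected Limit Theorem for a Censored Location-Scale Regression Model

Claude

*Autonomous unpublished manuscript*

Chen, Dahl, and Khan (2005) proposed a three-stage quantile estimator for the censored nonparametric location-scale model. Their main theorem says that it is asymptotically normal at the optimal rate. This article gives a short, self-contained proof that uses neither a uniform Bahadur representation nor U-statistics. The main device is to resample one response at a time. The published statement needs two repairs: its limiting constants must be corrected, and the second-stage bandwidth must not be too small. An example shows that the added bandwidth condition is sharp for locally constant fits with Hölder error densities. Otherwise the assumptions are the original ones, with their tacit regularity and nondegeneracy conditions written out and a fixed rule for breaking ties.

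KEY WORDS: Censored regression; Convexity; Local polynomial quantile regression; Resampling.

## 1. INTRODUCTION

The censored location-scale model is

$$y_i^*=\mu(x_i)+\sigma(x_i)\epsilon_i,\qquad y_i=\max(y_i^*,0),\tag{1}$$

where $\epsilon_i$ has median 0 and is independent of $x_i$, and only $(y_i,x_i)$ is observed. Chen, Dahl, and Khan (2005), hereafter CDK, showed that $\mu$ is identified everywhere provided that

$$P(\mu(x_i)\ge 0)>0.\tag{2}$$

They estimate the quantiles of $\epsilon_i$ by averaging local quantile fits over the region where the median is uncensored. They then regress the fitted quantiles at a point $x$ on these estimates. Their main theorem, Theorem 2, gives the limiting distribution of the result.

The difficulty lies in the average. Each of its terms is noisier than the final estimator, and its weights depend on the same data. CDK control it with the uniform rates and Bahadur representation of Chaudhuri, Doksum, and Samarov (1997), followed by an averaging argument from Chen and Khan (2000). Other uniform representations have since appeared (Kong, Linton, and Xia 2010; Guerre and Sabbah 2012), but they too have long proofs. I know of no other proof of the theorem.

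The proof here never approximates the averaged fits by sums of independent scores. It bounds a mean and a variance. The variance is small because fits on disjoint cells are independent. The mean is small because a response that is not interpolated stays on the same side of the fit when the fit is recomputed with that response resampled. The first-order condition then bounds the expected population score of a fit with $K$ coefficients and $N$ observations by $K/N$. A three-line convexity lemma supplies both the tail bound and the pointwise limit that are also needed. All other tools are textbook results.

The theorem is false exactly as printed, so what is proved is a corrected version. Under the assumptions of CDK, read as in Section 3.2, the estimation error is an asymptotically normal term plus a remainder of explicit order. The normal limit follows when the second-stage cells are large enough to make that remainder negligible, and it can fail otherwise.

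Several ideas are borrowed. The invariance of a regression quantile when responses move without crossing it is due to Koenker and Bassett (1978), and the irrelevance of censoring below a fitted quantile underlies Powell (1984). The use of convexity follows Pollard (1991), Niemiro (1992), and Hjort and Pollard (1993). Exchanging an observation with an independent copy is standard in the study of algorithmic stability (Bousquet and Elisseeff 2002). The closest relative of the sign property used here is Proposition 3.1 of Gibbs, Cherian, and Candès (2025), which links leave-one-out residuals to dual variables. Volgushev, Chao, and Cheng (2019) treat the mean and variance of averaged quantile regressions separately. Biases of order $1/N$ are studied by other methods in Franguridi, Gafarov, and Wüthrich (2020), Arellano, Higgins, and Weidner (2026), and Chiang and Wu (2026).

Section 2 recalls identification, and Section 3 states the estimator and the theorem. Section 4 shows why the bandwidth condition is needed, and Section 5 concludes. The asymptotic proofs are in the Appendix.

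## 2. IDENTIFICATION OF THE LOCATION FUNCTION

The following conditions, I1–I5 of CDK, are maintained throughout.

- I1–I2. The error $\epsilon_i$ is independent of $x_i$. It has median 0, distribution function $F$, and an everywhere positive density $f$.
- I3. The regressor has a discrete part and a continuous part $x_i^{(c)}\in\mathbb R^d$.
- I4–I5. The functions $\sigma>0$ and $\mu$ are continuous in the continuous part and bounded on bounded sets.

Write $c_\alpha=F^{-1}(\alpha)$, and fix the scale by setting $c_{\alpha_s}=1$ for some $\alpha_s\in(1/2,1)$. The latent and observed conditional quantiles are

$$q^*_\alpha(v)=\mu(v)+\sigma(v)c_\alpha,\qquad q_\alpha(v)=\max\{q_\alpha^*(v),0\}.$$

**Theorem 1** (CDK). Under I1–I5 and (2), $\mu$ is identified on the whole support of $x_i$.

*Proof.* By continuity, the law of the data determines the conditional law of $y_i$ at every support point $v$. Put $\pi(v)=P(y_i=0\mid x_i=v)=F(-\mu(v)/\sigma(v))$. Then $\mu(v)\ge0$ exactly when $\pi(v)\le1/2$, so the data reveal such a point $v$. At that point,

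$$c_\alpha=\frac{q_\alpha(v)-q_{.5}(v)}{q_{\alpha_s}(v)-q_{.5}(v)}\qquad\text{for all }\alpha\ge1/2.\tag{3}$$

At any $x$, we have $q_\alpha(x)=\mu(x)+\sigma(x)c_\alpha$ for all $\alpha>\max\{1/2,\pi(x)\}$. Two such levels determine $\mu(x)$ and $\sigma(x)$. ∎

*Remark 1.* This is the argument of CDK, except that using $\pi$ avoids a separate case for $\mu(v)=0$.

## 3. ESTIMATION PROCEDURE AND ASYMPTOTIC PROPERTIES

### 3.1 Estimation Procedure

Let $U=[-1/2,1/2]^d$. The *cell* with center $v$ and bandwidth $h$ consists of the indices $j$ for which $x_j$ has the same discrete part as $v$ and $u_j=(x_j^{(c)}-v^{(c)})/h\in U$. As in CDK, a cell centered at $x_i$ omits $i$.

Let $z(u)$ list the $K$ monomials of degree at most $k$, starting with 1, and put $z_j=z(u_j)$. The local fit of degree $k$ minimizes

$$\sum_{j\in\text{cell}}\rho_\alpha(y_j-z_j'b),\qquad \rho_\alpha(t)=t(\alpha-I[t<0]),$$

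and $\hat q_\alpha(v)$ is its first coordinate. CDK do not say how ties are broken. Here the minimizer of least Euclidean norm is always taken.

Fix levels $\alpha_1<\dots<\alpha_{\mathcal N}<1$, and abbreviate $c_{\alpha_\ell},q_{\alpha_\ell}$ to $c_\ell,q_\ell$. Fix also a weight function $w$, a threshold $\zeta>0$, and a trimming function $\tau\ge0$ whose support $\mathcal X_\tau$ is compact and interior to that of $x_i$.

*Stage 1.* With degree 0 and bandwidth $h_1$, compute $\hat w_i=w(\hat q_{.5}(x_i))$.

*Stage 2.* With degree $k$ and bandwidth $h_2$, compute

$$\hat c_\ell=\frac{1}{\sum_i\tau(x_i)\hat w_i}\sum_i\tau(x_i)\hat w_i\,\frac{\hat q_\ell(x_i)-\hat q_{.5}(x_i)}{\hat q_{\alpha_s}(x_i)-\hat q_{.5}(x_i)},\tag{4}$$

omitting terms of weight zero.

*Stage 3.* With degree $k$ and bandwidth $h_3$, compute $\hat q_\ell(x)$. Regress it by least squares on $\hat{\mathbf c}_\ell=(1,\hat c_\ell)'$, using those $\ell$ for which $\hat q_\ell(x)\ge\zeta$. The coefficient vector $\hat\theta(x)$ estimates $\theta_0(x)=(\mu(x),\sigma(x))'$.

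### 3.2 Asymptotic Properties

Put $p=k+1$ and $r_n=n^{-p/(2p+d)}$. The assumptions of CDK are as follows.

- **A1.** $\tau(x_i)w(q_{.5}(x_i))>0$ with positive probability.
- **A2.** The observations are independent and identically distributed.
- **A3.** The function $w:\mathbb R\to[0,1]$ has a bounded continuous derivative and vanishes below some $\eta>0$.
- **A4.** On $\mathcal X_\tau$, the discrete part takes finitely many values and the joint density $f_X$ of $x_i$ is positive and finite.
- **A5.** The density $f$ is bounded, positive, and continuous.
- **A6.** On $\mathcal X_\tau$, $f_X$ and $\tau$ are continuous, and $\mu$ and $\sigma$ are $p$ times continuously differentiable in the continuous part.
- **A7.** $h_1\to0$, $h_2^p=o(r_n)$, and $h_3=\kappa n^{-1/(2p+d)}$ with $\kappa>0$. Both $nh_1^d/\log n$ and $nh_2^d/\log n$ tend to infinity.

CDK also rely on some conditions that they do not list.

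- **A0.** (i) $d\ge1$ and $\alpha_1\ge1/2$. (ii) The conditions on $f_X,\mu,\sigma$ hold in a neighborhood of $\mathcal X_\tau\cup\{x\}$. (iii) No $q_\ell(x)$ equals $\zeta$, and $\mathcal L=\{\ell:q_\ell(x)>\zeta\}$ has at least two elements.

Part (i) is the setting of their Lemma A.3, and (ii) makes the assumptions cover the cells. Part (iii) ensures that the selected set of levels has a nonrandom limit and that the matrix $\mathbf C$ below is invertible.

To describe the limit, let $Q=\int_Uzz'$, and let $\mathcal K(u)=e_1'Q^{-1}z(u)$ be the equivalent kernel (Fan and Gijbels 1996), where $e_1$ is the first unit vector. For $\ell\in\mathcal L$, put $\mathbf c_\ell=(1,c_\ell)'$ and $g_\ell=f(c_\ell)/\sigma(x)=f_{Y|X}(q_\ell(x)\mid x)$. In multi-index notation, define

$$\mathbf C=\sum_{\ell\in\mathcal L}\mathbf c_\ell\mathbf c_\ell',\qquad 
\mathbf B=\kappa^p\sum_{\ell\in\mathcal L}\mathbf c_\ell\sum_{|A|=p}\frac{\partial^Aq_\ell(x)}{A!}\int_Uu^A\mathcal K(u)\,du,$$

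$$\mathbf V=\frac{\int_U\mathcal K^2}{\kappa^df_X(x)}\sum_{\ell,l\in\mathcal L}\frac{\min(\alpha_\ell,\alpha_l)-\alpha_\ell\alpha_l}{g_\ell g_l}\,\mathbf c_\ell\mathbf c_l'.$$

Finally, take a compact interval $J$ with $0$, $1$, and every $c_\ell$ in its interior, and set

$$\omega(t)=t+\sup_{a,b\in J,\ |a-b|\le t}|f(a)-f(b)|,\qquad m=nh_2^d,\qquad \delta_n=m^{-1/2}\omega(m^{-1/2}).$$

If $f$ is Lipschitz on $J$, then $\delta_n$ is of order $1/m$.

**Theorem 2.** Under A0–A7,

$$\hat\theta(x)-\theta_0(x)=r_nZ_n+O_p(\delta_n),\qquad Z_n\Rightarrow \mathrm N(\mathbf C^{-1}\mathbf B,\ \mathbf C^{-1}\mathbf V\mathbf C^{-1}).$$

In particular, if

$$\delta_n=o(r_n),\tag{5}$$

then

$$n^{p/(2p+d)}\big(\hat\theta(x)-\theta_0(x)\big)\Rightarrow \mathrm N(\mathbf C^{-1}\mathbf B,\ \mathbf C^{-1}\mathbf V\mathbf C^{-1}).\tag{6}$$

*Remark 2* (The constants). For $k\le1$ we have $\mathcal K\equiv1$. Then $\mathbf B$ is as printed in CDK, and $\mathbf V$ is their matrix, symmetrized and divided by $f_X(x)$. That factor is needed because the cell contains about $nh_3^df_X(x)$ observations, and their own display (A.2) produces it. For $k\ge2$ the equivalent kernel matters as well. For example, $\int_U\mathcal K^2=9/4$ when $d=1$ and $k=2$.

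*Remark 3* (The bandwidths). For every density allowed by A5, conditions A7 and (5) can be met together by letting $h_2/h_3\to0$ slowly. For Lipschitz $f$, (5) says that $1/m=o(r_n)$. This is weaker than $(\log n)/m=o(r_n)$, which CDK use after their display (A.16) although A7 does not imply it. Nothing is added to their conditions on $h_1$ and $h_3$.

## 4. ILLUSTRATION

Averaging reduces the noise of the second-stage fits but not their small-sample bias. For this reason (5) cannot be dropped.

**Theorem 3.** Let $0<\gamma\le1$, $d=1$, and $k=0$. There are two models satisfying A0–A6, with the same $\theta_0$, $f_X$, $c_\ell$, and $g_\ell$, that have the following properties. Their error densities are locally Hölder of order $\gamma$, and infinitely differentiable if $\gamma=1$. For any bandwidths satisfying A7 for which $m^{-(1+\gamma)/2}$ is not $o(r_n)$, the sequence $r_n^{-1}(\hat\theta(x)-\theta_0(x))$ does not converge to the same law in both models.

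For such densities $\delta_n=O(m^{-(1+\gamma)/2})$, so Theorems 2 and 3 meet at the same threshold. The choice $\gamma=1$, $h_2=n^{-3/4}$ satisfies A7. Thus the published theorem fails even for smooth densities, with either the printed or the corrected constants.

## 5. CONCLUSIONS

The corrected limit theory of the CDK estimator follows from two finite-sample facts about quantile regression, one on subgradients and one on resampling a response. Neither uses the location-scale structure. They may therefore be useful for other estimators that average local quantile fits.

## APPENDIX: PROOFS

For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the sum norm. The symbol $\lesssim$ denotes inequality up to a constant, and $\nu$ is a positive constant that may change from line to line. Constants do not depend on $n$ or on the cell.

### A.1 Two Finite-Sample Lemmas

Take fixed $z_1,\dots,z_N\in\mathbb R^K$ with $|z_j|\le1$, and responses $Y_1,\dots,Y_N$. Let $\hat b$ be the least-norm minimizer of $L(b)=N^{-1}\sum_j\rho_\alpha(Y_j-z_j'b)$, and write $\hat Y_j=z_j'\hat b$. A subgradient of $L$ at $b$ is

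$$S(b)=\frac1N\sum_jz_j\big(I[Y_j<z_j'b]-\alpha\big).$$

*Invariance.* If some responses are moved, each staying strictly on its own side of its fitted value, then $\hat b$ does not change. Indeed, near $\hat b$ the function $L$ changes by a constant. So $\hat b$ is still a local minimizer, of least norm among nearby minimizers, and convexity makes both properties global.

**Lemma A.1.** Let $\beta$ minimize a convex function on $\mathbb R^K$. Let $v\in\mathbb R^K$ and $t,R>0$. Suppose that for each of the $2K$ signed coordinate vectors $e$, there is a point $b$ with $|b-v|\le R$ at which some subgradient $s$ satisfies $|s-te|_1\le t/2$. Then $|\beta-v|\le3R$.

*Proof.* Choose $e$ with $e'(\beta-v)=|\beta-v|$. The subgradient inequality gives

$$0\ge s'(\beta-b)=s'(\beta-v)-s'(b-v)\ge\tfrac t2|\beta-v|-\tfrac{3t}2R.\qquad∎$$

Now let the $Y_j$ be independent, with absolutely continuous distribution functions $F_j$, and define

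$$\Psi(b)=ES(b)=\frac1N\sum_jz_j\big(F_j(z_j'b)-\alpha\big).$$

A superscript $(j)$ marks a quantity recomputed after $Y_j$ is replaced by an independent copy $\tilde Y_j$.

**Lemma A.2.** For every function $W\in[0,1]$ of the responses,

$$\big|E[W\Psi(\hat b)]\big|\le\frac1N\Big(K+\sum_jE|W-W^{(j)}|\Big).\tag{A.1}$$

Moreover,

$$\sum_jE\big|F_j(\hat Y_j)-F_j(\hat Y_j^{(j)})\big|\le K.\tag{A.2}$$

*Proof.* Hold the other responses fixed, and let $\phi(t)$ be the value of $\hat Y_j$ when $Y_j=t$. We claim that

$$t\ne\phi(t)\quad\Longrightarrow\quad I[t<\phi(s)]=I[t<\phi(t)]\ \text{ for every }s.\tag{A.3}$$

Suppose that $\phi(s)\le t<\phi(t)$. The two fits differ, so invariance forces $s\ge\phi(t)$. Any $a$ strictly between $\phi(s)$ and $\phi(t)$ is then below $\phi(t)$, as $t$ is, and above $\phi(s)$, as $s$ is. Invariance gives $\phi(t)=\phi(a)=\phi(s)$, a contradiction. The case $t>\phi(t)$ is symmetric.

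Almost surely $Y_j=\hat Y_j$ for at most $K$ indices, because any $K+1$ interpolated responses lie in a fixed proper subspace of $\mathbb R^{K+1}$. The first-order condition says that $\sum_jz_j(a_j-\alpha)=0$ for some $a_j\in[0,1]$, where $a_j=I[Y_j<\hat Y_j]$ except at those indices. Hence (A.3) gives

$$\Big|\sum_jz_j\big(I[Y_j<\hat Y_j^{(j)}]-\alpha\big)\Big|\le K.$$

On the other hand, exchanging $Y_j$ and $\tilde Y_j$ in the $j$th term shows that

$$N\,E[W\Psi(\hat b)]=\sum_jz_jE\big[W(I[\tilde Y_j<\hat Y_j]-\alpha)\big]=\sum_jz_jE\big[W^{(j)}(I[Y_j<\hat Y_j^{(j)}]-\alpha)\big].$$

Replacing $W^{(j)}$ by $W$ proves (A.1).

For (A.2), let $T$ be a third independent copy of $Y_j$. The $j$th summand is the probability that $I[T<\phi(Y_j)]\ne I[T<\phi(\tilde Y_j)]$. By (A.3), this is at most $P(T=\phi(T))=P(Y_j=\hat Y_j)$. These probabilities sum to at most $K$. ∎

### A.2 Proof of Theorem 2

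**Step 1: Fixing the regressors.** For each multi-index $A$ and each $h\in\{h_1,h_2,2h_2,h_3\}$, almost surely

$$\frac1{nh^d}\sum_{j\in\text{cell}}u_j^A-f_X(v)\int_Uu^A\,du\to0,\tag{A.4}$$

uniformly over the centers $v=x$ and $v=x_i\in\mathcal X_\tau$. To see this, condition on the center. The mean of the left side tends to 0 uniformly, by uniform continuity of $f_X$. Bernstein's inequality bounds the probability of any fixed deviation from the mean by $2\exp(-\nu nh^d)=O(n^{-3})$. A union bound and the Borel–Cantelli lemma give (A.4).

Condition on a regressor sequence for which (A.4) holds and $n^{-1}\sum_i\tau(x_i)w(\mu(x_i))$ converges to its expectation, which is positive by A1. It suffices to prove the theorem for each such sequence, by dominated convergence. Every cell now has $N\asymp nh^d$ members, and $N^{-1}\sum_jz_jz_j'\to Q$ uniformly. Each second-stage cell meets $O(m)$ others, by (A.4) with $h=2h_2$.

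In each cell, apply Section A.1 to the *latent* responses $Y_j=y_j^*$. Then $F_j(t)=F((t-\mu(x_j))/\sigma(x_j))$. The densities $F_j'$ are uniformly bounded, and uniformly bounded away from 0 on compact intervals. By invariance,

$$\text{the latent and observed fits coincide if either has all its fitted values positive.}\tag{A.5}$$

Let $b_0$ be the coefficient vector, in the variable $u$, of the degree-$k$ Taylor polynomial of $q_\alpha^*$ at the center. Thus $z_j'b_0=q^*_\alpha(x_j)+O(h^p)$.

**Step 2: The fits at $x$.** Let $\alpha=\alpha_\ell$ with $\ell\in\mathcal L$, and write $P_\ell(u)=\sum_{|A|=p}\partial^Aq_\ell(x)u^A/A!$. Here $h_3^p=\kappa^pr_n$ and $Nr_n^2\to\kappa^df_X(x)$. By Taylor's theorem, $q^*_\alpha(x_j)=z_j'b_0+h_3^p(P_\ell(u_j)+o(1))$. Continuity of $f$ and (A.4) therefore give, for fixed $a\in\mathbb R^K$,

$$r_n^{-1}\Psi(b_0+r_na)\to g_\ell\Big(Qa-\kappa^p\int_UzP_\ell\Big).\tag{A.6}$$

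Between $b_0$ and $b_0+r_na$, each indicator in $S$ changes with probability $O(r_n)$. So the increment of $S/r_n$ has variance $O(r_n)$. With $\xi_\ell=-(g_\ell Q)^{-1}S(b_0)/r_n$, it follows that

$$r_n^{-1}S(b_0+r_na)=g_\ell Q(a-\xi_\ell)+o_p(1).\tag{A.7}$$

The vector $(\xi_\ell)_{\ell\in\mathcal L}$ is a sum of independent terms of size $O(r_n)$. By (A.6) and the Lindeberg theorem, it converges to a normal law with means and covariances

$$\kappa^pQ^{-1}\int_UzP_\ell\qquad\text{and}\qquad\frac{\min(\alpha_\ell,\alpha_l)-\alpha_\ell\alpha_l}{\kappa^df_X(x)g_\ell g_l}\,Q^{-1}.\tag{A.8}$$

Fix $t>0$. Round each of the $2K$ points $\xi_\ell+t(g_\ell Q)^{-1}e$ to the nearest point $a_e$ of a fixed lattice, fine enough that $|g_\ell Q(a_e-\xi_\ell)-te|_1\le t/4$. Since $\xi_\ell$ is tight, the $a_e$ lie in a fixed finite set with probability arbitrarily close to 1. Hence (A.7) also holds at $a=a_e$.

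Lemma A.1, applied to $a\mapsto r_n^{-2}L(b_0+r_na)$, now gives $|r_n^{-1}(\hat b-b_0)-\xi_\ell|\lesssim t$ with probability tending to 1. Since $t$ is arbitrary and $q_\ell(x)>0$, (A.5) yields

$$r_n^{-1}\big(\hat q_\ell(x)-q_\ell(x)\big)=e_1'\xi_\ell+o_p(1),\qquad\ell\in\mathcal L.\tag{A.9}$$

For the other levels, consistency is enough. We use a standard fact: if random convex functions on $\mathbb R^K$ converge pointwise in probability to a function with a unique minimizer, then their minimizers converge to it in probability (Newey and McFadden 1994, thm. 2.7). The observed criterion $N^{-1}\sum_j[\rho_\alpha(y_j-z_j'b)-\rho_\alpha(y_j)]$ has bounded independent terms. By (A.4), the empirical law of the $u_j$ tends to the uniform law on $U$. So the criterion converges in probability to

$$\int_UE\big[\rho_\alpha(y_i-z(u)'b)-\rho_\alpha(y_i)\mid x_i=x\big]\,du.$$

The conditional distribution function is below $\alpha$ to the left of $q_\alpha(x)$ and above $\alpha$ to its right, even if $q_\alpha(x)=0$. The unique minimizer is therefore $q_\alpha(x)e_1$. By A0(iii), Stage 3 selects exactly $\mathcal L$ with probability tending to 1.

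**Step 3: The weights.** For $x_i\in\mathcal X_\tau$, let $M_i$ be the latent first-stage median. Let $\bar M_i$ solve $N^{-1}\sum_jF_j(\bar M_i)=1/2$ in the same cell. Hoeffding's inequality, applied to the empirical distribution function at $\bar M_i\pm t$, gives

$$P(|M_i-\bar M_i|>t)\le2\exp(-\nu nh_1^dt^2),\qquad 0<t\le1.$$

The number $\bar M_i$ lies between the least and greatest $\mu(x_j)$ in the cell. So a union bound gives $\max_i|M_i-\mu(x_i)|=o_p(1)$. Since $w$ vanishes below $\eta$, (A.5) gives $\hat w_i=w(M_i)$. Thus $n^{-1}\sum_i\tau(x_i)\hat w_i$ has a positive probability limit.

Put $\bar w(t)=w(\min\{t,\,1+\max_{\mathcal X_\tau}\mu\})$ and $W_i=\bar w(M_i)$. With probability tending to 1, $\hat w_i=W_i$ for all $x_i\in\mathcal X_\tau$, and only indices in

$$\mathcal I=\{i:x_i\in\mathcal X_\tau,\ \mu(x_i)\ge\eta/2\}$$

contribute to (4). We also have

$$E|W_i-\bar w(\bar M_i)|^2\lesssim\frac1{nh_1^d},\qquad\sum_jE|W_i-W_i^{(j)}|\lesssim1.\tag{A.10}$$

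The first bound follows by integrating the tail bound, since $\bar w$ is bounded and Lipschitz. For the second, $\bar w$ is constant on each side of a compact interval, so $|\bar w(a)-\bar w(b)|\lesssim|F_j(a)-F_j(b)|$ for all $a,b$. Now apply (A.2) with $K=1$.

**Step 4: The second-stage fits.** Fix $i\in\mathcal I$ and a level $\alpha$ used in (4). The matrix $H=N^{-1}\sum_jz_jz_j'f(c_\alpha)/\sigma(x_j)$ and its inverse are uniformly bounded. Subadditivity gives $\omega(\lambda t)\le(1+\lambda)\omega(t)$ for $\lambda\ge0$. Since $f$ is bounded and $\omega(t)\ge t$, we have $|f(c_\alpha+s)-f(c_\alpha)|\lesssim\omega(|s|)$ for all $s$. Expanding $F_j$ at $q_\alpha^*(x_j)$ therefore gives

$$\Psi(b)=H(b-b_0)+O\big(h_2^p+|b-b_0|\,\omega(|b-b_0|)\big),\qquad|b-b_0|\le1.\tag{A.11}$$

By A7, $h_2^p=o(m^{-1/2})$. Let $m^{-1/2}\le t\le t_0$, where $t_0$ is a small constant and $n$ is large. At the $2K$ points $b=b_0+tH^{-1}e$, (A.11) gives $|\Psi(b)-te|_1\le t/4$. By Hoeffding's inequality, $|S(b)-\Psi(b)|_1\le t/4$ at all these points, except with probability at most $4K^2\exp(-\nu mt^2)$. Outside that event, Lemma A.1 gives $|\hat b-b_0|\lesssim t$.

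Put $D_i=\min\{|\hat b-b_0|,1\}$. After adjusting constants, we have $P(D_i>t)\lesssim\exp(-\nu mt^2)$ for all $t>0$. Consequently

$$\max_{i\in\mathcal I}D_i=o_p(1),\qquad ED_i^2\lesssim\frac1m,\qquad E[D_i\omega(D_i)]\lesssim\delta_n,\tag{A.12}$$

where the last bound uses $\omega(D_i)\le(1+\sqrt m\,D_i)\,\omega(m^{-1/2})$.

Set $G_i=e_1'H^{-1}\Psi(\hat b)$. Since $\Psi$ is bounded, (A.11) gives $|G_i|\lesssim D_i+h_2^p$, so $EG_i^2\lesssim1/m$. Also, $q^*_\alpha(x_i)\ge\eta/2$ because $\alpha\ge1/2$. By (A.5), (A.11), and (A.12), with probability tending to 1,

$$\Delta_{\alpha,i}:=\hat q_\alpha(x_i)-q_\alpha(x_i)=G_i+O\big(h_2^p+D_i\omega(D_i)\big)\qquad\text{for all }i\in\mathcal I.\tag{A.13}$$

**Step 5: The average.** By (3) and (A.12), with probability tending to 1, the ratio in (4) equals

$$c_\ell+\frac{\Delta_{\alpha_\ell,i}-c_\ell\Delta_{\alpha_s,i}-(1-c_\ell)\Delta_{.5,i}}{\sigma(x_i)}+O\big(\max_\alpha\Delta_{\alpha,i}^2\big)$$

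for all $i\in\mathcal I$. By (A.12), the remainders here and in (A.13) contribute $O_p(\delta_n+h_2^p)$ to $\hat c_\ell-c_\ell$. It remains to bound, for each level,

$$T_n=\frac1n\sum_{i\in\mathcal I}\frac{\tau(x_i)}{\sigma(x_i)}W_iG_i.$$

If $h_1>h_2$, first replace each $W_i$ by the constant $\bar w(\bar M_i)$. By (A.10) and the Cauchy–Schwarz inequality, this changes $T_n$ by $O(1/m)$ in $L^1$. If $h_1\le h_2$, leave $W_i$ unchanged. In both cases the $i$th weight now depends only on the responses in the $i$th second-stage cell, and it satisfies the second bound in (A.10).

Inequality (A.1) then gives $|ET_n|\lesssim1/m$. Each summand has variance $O(1/m)$ and is independent of all but $O(m)$ others, so

$$\operatorname{var}T_n\lesssim\frac1{n^2}\cdot nm\cdot\frac1m=\frac1n.$$

Since $1/m\le\delta_n$, we conclude that

$$\hat c_\ell-c_\ell=O_p(\delta_n+h_2^p+n^{-1/2})=O_p(\delta_n)+o_p(r_n).\tag{A.14}$$

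**Step 6: Least squares.** With probability tending to 1,

$$\hat\theta(x)-\theta_0(x)=\Big(\sum_{\ell\in\mathcal L}\hat{\mathbf c}_\ell\hat{\mathbf c}_\ell'\Big)^{-1}\sum_{\ell\in\mathcal L}\hat{\mathbf c}_\ell\big[\hat q_\ell(x)-q_\ell(x)-\sigma(x)(\hat c_\ell-c_\ell)\big].$$

Insert (A.9) and (A.14), and use (A.8) with $e_1'Q^{-1}e_1=\int_U\mathcal K^2$. Since $\delta_n\to0$, we have $\hat{\mathbf c}_\ell\to\mathbf c_\ell$ in probability, and Slutsky's lemma completes the proof. ∎

### A.3 Proof of Theorem 3

Let $x_i$ be uniform on $(0,1)$, and take $\mu\equiv\sigma\equiv1$ and $x=\zeta=1/2$. Let $\tau$ be the indicator of $[1/4,3/4]$, and let $w=1$ on $[1/2,\infty)$. Use the grid $\{1/2,3/4\}$ and $\alpha_s=5/8$.

Generate the errors of both models from the same uniform variables, using quantile functions $\Gamma$ and $\Gamma+\psi$. Here $\Gamma:(0,1)\to\mathbb R$ is a smooth bijection with $\Gamma'\ge2$ and $\Gamma(t)=8t-4$ on $[.4,.9]$. The function $\psi\ge0$ is supported in $[.7,.8]$ and has $|\psi'|\le1$. It is a positive multiple of $|t-3/4|^{1+\gamma}$ near $3/4$ and is smooth elsewhere. Both models have the stated regularity, with $c_1=0$, $c_2=2$, and $g_1=g_2=1/8$. Label them by superscripts $[0]$ and $[1]$, and fix the regressors as in Step 1.

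With probability tending to 1, all the weights $\hat w_i$ with $x_i\in\mathcal X_\tau$ equal 1, and all the fits are uncensored order statistics. The two models then have the same fits at levels $1/2$ and $5/8$. At level $3/4$, the $i$th second-stage fits differ by $\psi(V_i)$, where $V_i$ is the sample $3/4$-quantile of the uniform variables in the cell.

By the central limit theorem for sample quantiles, the event $\psi(V_i)\ge\nu m^{-(1+\gamma)/2}$ has probability at least $1/2$ for small $\nu$ and large $n$. Each such event is independent of all but $O(m)=o(n)$ others. By Chebyshev's inequality, at least a third of them occur, with probability tending to 1. The denominators of the ratios in (4) tend uniformly to 1 in probability. Hence, with probability tending to 1,

$$\hat c_2^{[1]}-\hat c_2^{[0]}\ge\nu m^{-(1+\gamma)/2}.$$

Since $\hat c_1=0$, Stage 3 gives $\hat\sigma=(\hat q_2(x)-\hat q_1(x))/\hat c_2$. In both models the numerator and denominator tend to 2 in probability, and the two numerators differ by $O_p(r_n^{1+\gamma})$. Therefore

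$$\hat\sigma^{[0]}-\hat\sigma^{[1]}\ge\nu m^{-(1+\gamma)/2}-o_p(r_n).$$

Suppose that $m^{-(1+\gamma)/2}$ is not $o(r_n)$. Along a subsequence, $r_n^{-1}(\hat\sigma^{[0]}-1)$ then exceeds $r_n^{-1}(\hat\sigma^{[1]}-1)$ by a fixed positive amount, with probability tending to 1. The two sequences cannot have the same limiting law. ∎

## REFERENCES

Arellano, M., Higgins, A., and Weidner, M. (2026), "Quantile Methods in Large Panels With Fixed Effects," arXiv:2610.38665.

Bousquet, O., and Elisseeff, A. (2002), "Stability and Generalization," *Journal of Machine Learning Research*, 2, 499–526.

Chaudhuri, P., Doksum, K., and Samarov, A. (1997), "On Average Derivative Quantile Regression," *The Annals of Statistics*, 25, 715–744.

Chen, S., Dahl, G. B., and Khan, S. (2005), "Nonparametric Identification and Estimation of a Censored Location-Scale Regression Model," *Journal of the American Statistical Association*, 100, 212–221.

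Chen, S., and Khan, S. (2000), "Estimating Censored Regression Models in the Presence of Nonparametric Multiplicative Heteroskedasticity," *Journal of Econometrics*, 98, 283–316.

Chiang, H. D., and Wu, W. B. (2026), "Bias Correction and Inference for Panel Quantile Regression," arXiv:2610.36443.

Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, London: Chapman & Hall.

Franguridi, G., Gafarov, B., and Wüthrich, K. (2020), "Bias Correction for Quantile Regression Estimators," arXiv:2011.03073.

Gibbs, I., Cherian, J. J., and Candès, E. J. (2025), "Correcting the Coverage Bias of Quantile Regression," arXiv:2511.00820.

Guerre, E., and Sabbah, C. (2012), "Uniform Bias Study and Bahadur Representation for Local Polynomial Estimators of the Conditional Quantile Function," *Econometric Theory*, 28, 87–129.

Hjort, N. L., and Pollard, D. (1993), "Asymptotics for Minimisers of Convex Processes," technical report, arXiv:1107.3806.

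Koenker, R., and Bassett, G. (1978), "Regression Quantiles," *Econometrica*, 46, 33–50.

Kong, E., Linton, O., and Xia, Y. (2010), "Uniform Bahadur Representation for Local Polynomial Estimates of M-Regression and Its Application to the Additive Model," *Econometric Theory*, 26, 1529–1564.

Newey, W. K., and McFadden, D. (1994), "Large Sample Estimation and Hypothesis Testing," in *Handbook of Econometrics*, Vol. 4, Amsterdam: Elsevier, pp. 2111–2245.

Niemiro, W. (1992), "Asymptotics for M-Estimators Defined by Convex Minimization," *The Annals of Statistics*, 20, 1514–1533.

Pollard, D. (1991), "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7, 186–199.

Powell, J. L. (1984), "Least Absolute Deviations Estimation for the Censored Regression Model," *Journal of Econometrics*, 25, 303–325.

Volgushev, S., Chao, S.-K., and Cheng, G. (2019), "Distributed Inference for Quantile Regression Processes," *The Annals of Statistics*, 47, 1634–1662.
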